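# Optimal Covariance for Tabular Q-Learning in Linear Memory, with a Transient Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Zap Q-learning was designed to attain the optimal asymptotic covariance and to remain fast when the discount factor $\beta$ is close to one. It stores and inverts a $d\times d$ matrix, where $d$ is the number of state-action pairs. This paper obtains both properties without the matrix, for finite models with a known positive cost. The new algorithm stores $O(d)$ numbers, and a spanning tree takes the place of the matrix gain.

Suppose that each pair is sampled within any $\tau$ steps with probability at least one half, and that every nonzero transition probability is at least $p$. From $n+2m$ transitions, with $n\ge m$, the algorithm reproduces the model-based estimate built from $n$ of them. With high probability the relative error is at most $2\varepsilon^2$ in every entry, where $m=\tilde O(d^{20}\tau/(p\varepsilon^2))$. The horizon $1/(1-\beta)$ and the range of the cost enter only through logarithms, and no action gap is required. Under a stationary irreducible training policy the two estimates have the same limit law. If the optimal policy is also unique, the asymptotic covariance is that of Zap Q-learning. The high power of $d$ makes this a theoretical result.

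## 1 Introduction

Q-learning is slow when the horizon $H=1/(1-\beta)$ is large. Devraj and Meyn [1] proposed a remedy based on the Newton-Raphson method. Under their assumptions, Zap Q-learning has the smallest asymptotic covariance $\Sigma^*$ among matrix-gain versions of Watkins' algorithm. In their experiments it also remains fast at discount factors where its competitors stall.

Their paper closes by asking for three properties at once: low complexity without troublesome matrix inversion, a good transient, and optimal covariance. The batched algorithm they propose for this purpose still maintains a $d\times d$ matrix.

Later work achieves two of these properties at a time.

*Linear memory and statistical efficiency.* The covariance $\Sigma^*$ is attained by Polyak-Ruppert averaging [8], and matrix-free relatives of Zap Q-learning have been proposed [3]. Variance reduction improves the worst-case dependence on the horizon from $H^4$ to $H^3$ [4, 5, 6], and gives instance-dependent bounds [7]. See [9] for recent minimax results. The finite-sample guarantees in this literature require a number of samples polynomial in $H$.

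Relative Q-learning [2] and span-based methods [10, 11] replace $H$ by a measure of mixing, or by the span of a value function. These quantities can be exponentially large in small, simple models (Section 4).

*Statistical efficiency and a short transient.* The model-based estimate solves the dynamic programming equation for the empirical transition matrix. Its relative error can be bounded independently of $\beta$, because Markov chains are stable under small relative changes of their transition probabilities [12]. Related horizon-free bounds are known when whole episodes are counted [13]. These methods store the model. A model-free method, in the sense of [19], must use less memory than that.

To our knowledge, no algorithm with $O(d)$ memory was known to share this insensitivity to the horizon on general models, even for evaluation of a fixed policy.

**Contributions.** We give an algorithm with all three properties in the tabular setting. The cost is assumed known and positive.

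(i) *A solver without linear algebra.* Tree iteration repeatedly adds a constant to the value estimate on one side of an edge of a spanning tree. It stores $O(d)$ numbers and reaches relative error $\varepsilon$ in a number of passes that is polynomial in $d$ and logarithmic in $H/\varepsilon$ and the cost range. Each pass may see a different, adversarially perturbed transition matrix. The relative perturbation allowed shrinks only logarithmically with $H$ (Theorem 2.2).

(ii) *Coupling with the model-based estimate.* Under the sampling conditions in the abstract, two runs of the solver on $m$ samples each match the model-based estimate to relative error $2\varepsilon^2$ (Theorem 3.1). Under a stationary irreducible training policy this yields the same limit law, and the covariance $\Sigma^*$ when the optimal policy is unique (Theorem 3.2).

(iii) *A bound free of the discount factor.* The value function can be learned to a given relative error with a polynomial sample size that does not depend on $\beta$ at all. The same holds for the optimal average cost of a multichain model (Proposition 3.3).

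Several ingredients are borrowed. Barrier methods solve a known model with logarithmic dependence on $H$ [14], and low-memory barrier methods exist for inputs that can be reread exactly [20]. Shifting values on groups of states goes back to adaptive aggregation [15], and to cut cancelling for network flows [16]. Maximum spanning trees are standard preconditioners in barrier methods for networks [17]. Tree cuts are used to solve undirected Laplacian systems in [18]. Recentering at a pilot estimate is taken from [5, 6].

What is new is a solver for the controlled, directed problem that tolerates fresh sampling error on every pass, at a precision nearly independent of $H$. The coupling with the model-based estimate follows from that tolerance.

Section 2 develops the solver, and Section 3 applies it to Q-learning. Examples are given in Section 4 and conclusions in Section 5. The longer proofs are in the Appendix.

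## 2 Newton-Raphson, Flows and Spanning Trees

### 2.1 Notation

The state space $\mathsf X$ has $\ell$ elements and the action space $\mathsf U$ is finite. There are $d$ pairs $z=(x,u)$, and $P$ is the $d\times\ell$ transition matrix. The cost satisfies $0<c_{\min}\le c\le c_{\max}$, and $\kappa=c_{\max}/c_{\min}$. A cost that is only nonnegative can be accommodated by adding a small constant, since $\kappa$ enters all sample bounds logarithmically.

For a randomized stationary policy $\pi$, the discounted cost is $h_\pi$. We write $h^*=\min_\pi h_\pi$ and $Q^*=c+\beta Ph^*$. Inequalities, products and quotients of functions are entrywise. Arithmetic is exact, and memory is counted in stored numbers.

For $v:\mathsf X\to\mathbb R$, define
$$
Lv\,(z)=v(x)-\beta\sum_y P(z,y)v(y).
$$

Given $\pi$ and a nonnegative function $\mu$ on $\mathsf X$, the *occupancy measure with source $\mu$* is
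$$
\nu(z)=\sum_{y}\mu(y)\sum_{k\ge0}\beta^k\,\mathsf P^\pi_y\{(X_k,U_k)=z\}.
$$
It satisfies the standard identities [21]
$$
\nu^{\mathsf T}Lv=\mu^{\mathsf T}v,\qquad \nu^{\mathsf T}c=\mu^{\mathsf T}h_\pi,\qquad \sum_z\nu(z)=H\sum_x\mu(x). \tag{1}
$$
Hence replacing the cost $c$ by $c-Lv$ subtracts $v$ from every $h_\pi$. In particular, $Lv\le c$ implies $v\le h^*$.

### 2.2 Motivation: what the matrix gain does

The Zap gain estimates the inverse of $\Pi(I-\beta PS_\phi)$. Here $\Pi$ is the diagonal matrix of sampling frequencies, $\phi$ is the greedy policy, and $S_\phi q\,(x)=q(x,\phi(x))$.

Suppose that $\phi$ rarely leaves a set of states $S$. An error that is constant on $S$ then produces very little Bellman error there. A scalar gain removes it slowly, while the matrix gain removes it at the same rate as any other error. There may be many such sets. They may be nested, and they change with the policy. We will find them one at a time.

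The algorithm maintains a positive function $v$ on states and a positive function $s$ on pairs. The function $s$ tracks the slack $c-Lv$. For a parameter $K\ge1$, the algorithm increases
$$
\Psi=K\sum_x\ln v(x)+\sum_z\ln s(z).
$$
Adding $a\mathbf 1_S$ to $v$ changes the slack by $-aL\mathbf 1_S$, where
$$
L\mathbf 1_S\,(z)=\begin{cases}1-\beta+\beta P(z,\mathsf X\setminus S), & x\in S,\\ -\beta P(z,S), & x\notin S.\end{cases} \tag{2}
$$

The derivative of $\Psi$ in this direction has a network interpretation. Adjoin a root $o$ to $\mathsf X$, and give the arcs the weights
$$
F(x,y)=\beta\sum_u\frac{P((x,u),y)}{s(x,u)}\quad(x\ne y),\qquad F(x,o)=\sum_u\frac{1-\beta}{s(x,u)},\qquad F(o,x)=\frac K{v(x)}. \tag{3}
$$
For $S\subset\mathsf X$, let $b(S)$ be the weight entering $S$ minus the weight leaving it. Let $w(S)$ be the sum of these two weights. Then
$$
b(S)=\sum_{x\in S}\frac K{v(x)}-\sum_z\frac{L\mathbf 1_S\,(z)}{s(z)},\qquad w(S)=\sum_{x\in S}\frac K{v(x)}+\sum_z\frac{|L\mathbf 1_S\,(z)|}{s(z)}. \tag{4}
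$$
Thus $b(S)$ is the directional derivative of $\Psi$, and $1/w(S)$ is the natural step length.

The next lemma explains why the discount factor almost disappears. If no cut has a noticeable relative imbalance, then $1/s$ is close to an occupancy measure. The imbalance that must be detected does not depend on $\beta$ or $P$.

**Lemma 2.1.** *Suppose that $|b(S)|\le w(S)/(4\ell)$ for every $S\subset\mathsf X$. Let $\pi(u\mid x)\propto1/s(x,u)$, and let $\nu$ be its occupancy measure with source $\mu=K/v$. Then $\frac12\le\nu s\le2$.*

*Proof.* Write $\nu(x,u)=f(x)/s(x,u)$ with $f>0$, and put $f(o)=1$. The first identity in (1), applied to indicator functions, says that the weights $f(i)F(i,j)$ are balanced across every cut.

Order the $\ell+1$ vertices so that $f_1\ge\dots\ge f_{\ell+1}$. Let $R$ consist of the first $k$, where $1\le k\le\ell$. Balance across $R$ gives
$$
f_k\,F(R,R^c)\le f_{k+1}\,F(R^c,R).
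$$
One of $R$ and $R^c$ is a nonempty subset of $\mathsf X$. The hypothesis therefore implies
$$
\frac{f_k}{f_{k+1}}\le\frac{1+1/(4\ell)}{1-1/(4\ell)}\le1+\frac2{3\ell}.
$$
Hence $f_1/f_{\ell+1}\le e^{2/3}<2$. Since $f(o)=1$, the lemma follows. ∎

### 2.3 Tree iteration

The algorithm sees the model through *sweeps*. A sweep presents a nonnegative $d\times\ell$ matrix $\tilde P$, one column at a time. It is *$\eta$-accurate for $P$* if $|\tilde P-P|\le\eta P$.

Different sweeps may present different matrices, and their rows need not sum to one. A tilde marks a quantity computed from (2)–(4) using the current sweep. These formulas do not involve the entries $P((x,u),x)$.

**Algorithm 1 (Tree iteration).** The inputs are a positive cost $c$ and $\varepsilon\in(0,1]$. Set
$$
\gamma=\frac1{128\ell^3},\qquad K=1,\qquad v\equiv\tfrac12c_{\min},\qquad s=c-\tfrac12(1-\beta)c_{\min}.
$$
Repeat the following.

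1. In one sweep, find a maximum-weight spanning tree of the arcs on $\mathsf X\cup\{o\}$, with weights $\tilde F$ and orientation ignored. For a tree arc $e$, let $W_e$ be its weight. Let $S_e$ be the set separated from $o$ when $e$ is deleted from the tree.
2. In a second sweep, compute $\tilde b(S_e)$ for every tree arc $e$.
3. Suppose that $|\tilde b(S_e)|\le W_e/(8\ell)$ for every $e$. If $K\ge3d/\varepsilon$, return $v$ and the policy $\pi(u\mid x)\propto1/s(x,u)$. Otherwise double $K$ and go to step 1.
4. If the test fails, choose an arc $e$ that violates it. Set $S=S_e$ and $a=\operatorname{sign}(\tilde b(S))\,\gamma/(4\ell^2W_e)$. In a third sweep compute $\tilde L\mathbf 1_S$, and update
$$
v\leftarrow v+a\mathbf 1_S,\qquad s\leftarrow s-a\tilde L\mathbf 1_S .
$$

Only $O(d)$ numbers are stored. In step 1, begin with the arcs incident to $o$. After each column, add the new arcs and retain only a maximum spanning tree. Steps 2 and 4 use $O(\ell)$ and $O(d)$ accumulators. Each column can be processed in $O(d^2)$ operations.

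The slack is updated by increments and is never recomputed from $v$. As a result, the error introduced into each entry of $s$ is a small fraction of that entry, even when $v$ is of order $H$.

Define
$$
\lambda=\big\lceil\log_2(12d^2H\kappa/\varepsilon)\big\rceil .
$$

**Theorem 2.2.** *Let $P$ be any transition matrix for which every sweep is $\eta$-accurate, where*
$$
\eta\le\frac{\varepsilon}{2^{14}d^2\ell^4\lambda}. \tag{5}
$$
*Then:*

(i) *Algorithm 1 stops after at most $2^{17}d\ell^6\lambda$ sweeps.*

(ii) *Its output satisfies $v\le h^*\le h_\pi\le(1+\varepsilon)v$.*

(iii) *The true slack satisfies $\dfrac{\varepsilon c_{\min}}{48d\ell H}\le c-Lv\le Hc_{\max}$.*

The proof is in Appendix A.1. The statement is deterministic, so the matrix $P$ may be chosen after the run. This is the key to the next section.

## 3 Q-Learning

### 3.1 Assumptions

The learner observes a stream $(Z_k,Y_k)$, $k\ge1$, adapted to a filtration $\{\mathcal F_k\}$. Given $\mathcal F_{k-1}$ and $Z_k$, the next state $Y_k$ has law $P(Z_k,\cdot)$.

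**Assumption S1.** There is an integer $\tau$ such that, for every $k$ and $z$,
$$
\mathsf P\big\{z\in\{Z_{k+1},\dots,Z_{k+\tau}\}\mid\mathcal F_k\big\}\ge\tfrac12 .
$$

**Assumption S2.** Every nonzero entry of $P$ is at least $p$.

Assumption S2 holds in any finite model for some $p>0$. Assumption S1 holds with $\tau=d$ for a simulator that cycles through the pairs. It also holds, for some finite $\tau$, under the first of the following two assumptions from [1]. These two are needed only for the limit law.

**Assumption Q1.** The stream is a single trajectory under a randomized stationary policy. The chain $\{Z_k\}$ is irreducible, with invariant pmf $\varpi$.

**Assumption Q2.** There is only one optimal policy, $\phi^*$.

### 3.2 Tree Q-learning

Fix a batch length $B$. A sweep is formed from $\ell$ consecutive batches: column $y$ consists of the empirical frequencies of the next state $y$ in the $y$th batch. This takes $2d$ counters. Set
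$$
J=2^{19}d\ell^6\lambda,\qquad m=J\ell B,
$$
so that $m$ samples provide $J$ sweeps.

**Algorithm 2 (Tree Q-learning).** The inputs are $c$, $\varepsilon$, $B$ and $n\ge B$.

1. On the first $m$ samples, run Algorithm 1 with cost $c$. Call the output $(v_0,\pi)$.
2. On the next $n$ samples, let $q(z)$ be the average of $c(z)+\beta v_0(Y_k)$ over the times at which $Z_k=z$. Set $r(x,u)=q(x,u)-v_0(x)$.
3. On the last $m$ samples, run Algorithm 1 with cost $r$ to obtain $v_1$. Use one further sweep to compute $\theta=q+\beta\tilde Pv_1$. Project $\theta$ onto $[0,Hc_{\max}]^d$, and return $\theta$ and $\pi$.

The algorithm returns $\theta=0$ and an arbitrary policy if an average is undefined, a quantity required to be positive is not, or a stage exhausts its samples.

Let $\hat P$ be the empirical transition matrix of the $n$ samples in stage 2, with arbitrary stochastic rows at unvisited pairs. Let $\hat Q$ and $\hat h$ be its optimal Q-function and value function. The algorithm never forms $\hat P$. It serves only as the benchmark.

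### 3.3 Main results

**Theorem 3.1.** *Suppose that S1 and S2 hold. Let $\varepsilon\in(0,\frac14]$ and $\delta\in(0,1)$, and suppose that*
$$
n\ge B\ge\frac{24\tau}{p\eta^2}\ln\frac{9d\ell^2J}{\delta},\qquad\text{where}\quad\eta=\frac{\varepsilon}{2^{18}d^2\ell^4\lambda}. \tag{6}
$$
*Algorithm 2 stores $O(d)$ numbers and uses $O(1)$ amortized operations per sample. With probability at least $1-\delta$:*

(i) *$|\theta-Q^*|\le2\varepsilon\,Q^*$ and $h_\pi\le(1+\varepsilon)h^*$.*

(ii) *$|\theta-\hat Q|\le2\varepsilon^2\,\hat Q$.*

*For the smallest $B$ allowed by (6), and a universal constant $C$,*
$$
m\le C\,d^5\ell^{15}\,\frac{\tau}{p\,\varepsilon^2}\,\lambda^3\ln\frac{d\lambda}\delta . \tag{7}
$$

By (ii) and (7), the relative distance to the model-based estimate is of order $1/m$, up to logarithms. Statistical error is typically of order $n^{-1/2}$. The two auxiliary stages can therefore use a vanishing fraction of the data, and the polynomial in (7) does not affect the leading term.

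Under Q1, put $\Pi=\operatorname{diag}(\varpi)$. Let $\Sigma_\Delta$ be the diagonal matrix with entries $\varpi(z)\beta^2\operatorname{Var}_{P(z,\cdot)}(h^*)$.

**Theorem 3.2.** *Suppose that Q1 holds. Let $\theta_n$ be the output of Algorithm 2 with $\varepsilon=n^{-0.3}$ and $B=\lceil n^{0.7}\rceil$. This tuning uses neither $p$ nor $\tau$. Then:*

(i) *The total number of samples is $n(1+o(1))$, and $n\,\mathsf E\|\theta_n-\hat Q\|^2\to0$.*

(ii) *With $W\sim\mathcal N(0,\Sigma_\Delta)$, and the minimum taken over optimal deterministic policies,*
$$
\sqrt n\,(\theta_n-Q^*)\Rightarrow\min_\phi\,(I-\beta PS_\phi)^{-1}\Pi^{-1}W .
$$

(iii) *If Q2 also holds, then with $A=-\Pi(I-\beta PS_{\phi^*})$,*
$$
n\,\mathsf E\big[(\theta_n-Q^*)(\theta_n-Q^*)^{\mathsf T}\big]\to\Sigma^*=A^{-1}\Sigma_\Delta(A^{-1})^{\mathsf T}.
$$

The matrix $\Sigma^*$ is the optimal covariance identified in [1].

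The next result concerns stage 1 alone. Its first part removes the remaining logarithm of $H$. Its second part describes what can be learned when S2 fails. Let $g^*$ denote the optimal average cost, as a function of the initial state.

**Proposition 3.3.** *Suppose that S1 holds, that $\varepsilon\in(0,\frac14]$, and that $B$ satisfies (6) for the discount factor used in the run.*

(i) *Suppose also that S2 holds. Run stage 1 with horizon $H_0=2\kappa\ell p^{-\ell}/\varepsilon$. With probability at least $1-\delta$,*
$$
|v_0/H_0-g^*|\le2\varepsilon g^*,\qquad |(H/H_0)v_0-h^*|\le3\varepsilon h^*\quad\text{for every }H\ge H_0 .
$$
*Hence $g^*$, and $h^*$ for any $\beta$, can be estimated to relative error $3\varepsilon$ in $O(d)$ memory. The sample size is bounded by a polynomial in $d$, $\tau$, $1/p$, $1/\varepsilon$, $\ln\kappa$ and $\ln(1/\delta)$.*

(ii) *Let $P$ be arbitrary and fix $p\le\frac12$. Draw $p'$ uniformly from $[p,2p]$, and in every sweep replace the entries below $p'$ by zero. Let $P^\flat$ be obtained from $P$ by turning each transition of probability less than $p'$ into a self-loop. With probability at least $1-\delta-\varepsilon$, stage 1 satisfies the conclusions of Theorem 2.2 for $P^\flat$.*

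### 3.4 Overview of proofs

The only probabilistic ingredient in Theorem 3.1 is the following lemma. It is proved in Appendix A.2.

**Lemma 3.4.** *Suppose that S1 holds and $p,\eta\in(0,1]$. Consider a fixed block of $B$ consecutive samples, with empirical matrix $P'$. Except with probability at most $3d\ell\exp(-Bp\eta^2/(24\tau))$, every pair is visited at least $B/(8\tau)$ times and*
$$
|P'-P|\le\eta\max(P,p).
$$
*Under S2 this implies $|P'-P|\le\eta P$.*

*Proof of Theorem 3.1.* Each sample updates $O(1)$ counters. Each batch is followed by $O(d^2)$ operations, and $B\ge d^2$. This gives the claims on memory and time. Substituting (6) into $m=J\ell B$ gives (7).

Apply Lemma 3.4 to the $2J\ell$ batches and to the middle block. With probability at least $1-\delta$, the matrix $\hat P$ and all sweeps are $\eta$-accurate for $P$. On this event every sweep also satisfies
$$
|\tilde P-\hat P|\le2\eta P\le3\eta\hat P .
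$$
We may therefore apply Theorem 2.2 to both runs *with $\hat P$ as the model*, although neither run took its sweeps from the middle block.

Let $\hat L$ be the operator associated with $\hat P$, so that $r=c-\hat Lv_0$. For the first run, Theorem 2.2 gives
$$
v_0\le\hat h\le(1+\varepsilon)v_0,\qquad r>0,\qquad \frac{r_{\max}}{r_{\min}}\le\frac{48d\ell H^2\kappa}{\varepsilon}.
$$
The value of $\lambda$ for the cost $r$ is therefore at most $3\lambda$. So (5) holds for the second run with accuracy $3\eta$, and that run uses fewer than $J$ sweeps.

In the model $\hat P$, the optimal value function for the cost $r$ is $\hat h-v_0$, which is at most $\varepsilon\hat h$. Theorem 2.2 for the second run now gives
$$
0\le\hat h-v_0-v_1\le\varepsilon v_1\le\varepsilon^2\hat h .
$$
Before projection,
$$
\hat Q-\theta=\beta\hat P(\hat h-v_0-v_1)+\beta(\hat P-\tilde P)v_1 .
$$
The right side is bounded in absolute value by $(\varepsilon^2+3\eta\varepsilon)\beta\hat P\hat h\le2\varepsilon^2\hat Q$. Projection cannot increase this error, so (ii) holds.

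For (i), apply Theorem 2.2 to the first run with the true matrix $P$. This gives $v_0\le h^*\le h_\pi\le(1+\varepsilon)v_0$. Thus $\hat h$ and $h^*$ agree within a factor $1+\varepsilon$, and
$$
\frac{1-\eta}{1+\varepsilon}\,Q^*\le\hat Q\le(1+\eta)(1+\varepsilon)\,Q^*.
$$
Together with (ii) and $\varepsilon\le\frac14$, this proves (i). ∎

Theorem 3.2 follows from (ii) and the central limit theorem for $\hat Q$ (Appendix A.3). Proposition 3.3 is proved in Appendix A.4.

## 4 Examples

**A ladder.** Take one action, $k\ge2$ levels of $k$ states each, and an absorbing state regarded as level $k+1$. From level $i\le k$, the chain moves to level $i+1$ with probability $1/3$, and otherwise to level $\max(i-1,1)$. The new state is uniform within its level. The cost is $1$ at the absorbing state and $2$ elsewhere. Let $H=2^k$, and sample the states cyclically.

By the gambler's ruin formula, an excursion from level 1 is absorbed with probability at most $2^{-k}$. The mean absorption time from that level is therefore at least $2^k$, and
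$$
\max h^*-\min h^*\ge\sum_{j\ge0}\beta^j(1-2^{-k})^j\ge2^{k-1}.
$$
Any bound that grows as a power of the horizon, the span or the transient time is exponential in $k$.

For Watkins' algorithm the delay is real. Started at zero with step sizes at most one, its iterates and their averages are at most $2n$ after $n$ samples. Since $Q^*\ge H$, it needs $2^{k-2}$ samples to reach relative error one half.

Here $p=1/(3k)$, $\tau=d=k^2+1$, and $\lambda=O(k+\ln(1/\varepsilon))$. The bound (7) is polynomial in $k$. The model has order $d^{3/2}$ nonzero entries, while Algorithm 2 stores $O(d)$ numbers.

**A rare transition.** Take two states and one action. The first has cost $1$ and moves to the second with probability either $p$ or $2p$. The second is absorbing with cost $1/H$, where $H=p^{-2}$.

As $p\to0$, the ratio of the two possible values at the first state tends to $2$. With $o(1/p)$ samples, no jump is observed in either model, with probability tending to one. Since $\lambda=O(\ln(1/p))$ for fixed $\varepsilon$, the power of $p$ in (7) cannot be improved, even with unlimited memory.

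## 5 Conclusions

In the tabular setting, optimal covariance and a transient that is nearly independent of the discount factor can be had together in linear memory. The slow directions that motivate the Zap gain can be found one cut at a time, using a spanning tree.

The result has clear limits:

- The power of $d$ in (7) is far too large for practice, and no experiments are reported.
- The algorithm works in batches with a sample budget fixed in advance. It is not a matrix-gain recursion of the kind studied in [1].
- Under S2 the model has at most $d/p$ nonzero entries, so memory is saved only when transitions have many possible outcomes.
- Relative error is allowed in every sweep, but round-off in $v$ and $s$ is not analyzed.

Two questions remain. The first is whether a richer sparse graph can bring (7) within logarithmic factors of the sample size needed by the model-based estimate. The second is whether anything similar is possible with general linear function approximation, where the network structure is absent.

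## A Appendices

### A.1 Proof of Theorem 2.2

Condition (5) implies
$$
\eta\le\frac{\gamma}{6d\lambda}\le\frac\gamma4 . \tag{8}
$$
By (2)–(4), every sweep satisfies
$$
|\tilde F-F|\le\eta F,\qquad |\tilde L\mathbf 1_S-L\mathbf 1_S|\le\eta|L\mathbf 1_S|,\qquad |\tilde b(S)-b(S)|\le\eta\,w(S). \tag{9}
$$

The first lemma shows that testing the $\ell$ tree cuts is enough.

**Lemma A.1.** *Each tree arc satisfies $W_e>0$ and $w(S_e)\le4\ell^2W_e$. If the test in step 3 succeeds, then the hypothesis of Lemma 2.1 holds.*

*Proof.* An arc of a maximum spanning tree is a heaviest arc across the cut it defines. That cut contains an arc incident to $o$, so $W_e>0$. At most $2|S_e|(\ell+1-|S_e|)\le2\ell^2$ arcs cross the cut, and $F\le2\tilde F$. This proves the first assertion.

If the test succeeds, then (8) and (9) give
$$
|b(S_e)|\le\Big(\frac1{8\ell}+4\eta\ell^2\Big)W_e\le\frac{17}{128\ell}(1+\eta)F(e)\le\frac{F(e)}{4\ell}.
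$$
Let $S\subset\mathsf X$. Telescoping along tree paths from $o$ gives $\mathbf 1_S=\sum_e\pm\mathbf 1_{S_e}$, where the sum runs over tree arcs with exactly one endpoint in $S$. By (4), $b(S)$ is linear in $\mathbf 1_S$. Therefore
$$
|b(S)|\le\sum_e\frac{F(e)}{4\ell}\le\frac{w(S)}{4\ell}. \qquad ∎
$$

Call one execution of step 4 an *update*, and write $\Delta$ for the change it causes.

**Lemma A.2.** *An update preserves positivity of $v$ and $s$, and $\Delta\Psi\ge2\gamma^2$. Moreover, with $s$ denoting the value before the update,*
$$
|\Delta s+L\Delta v|\le\eta\gamma\,s . \tag{10}
$$

*Proof.* Lemma A.1 gives $|a|\,w(S)\le\gamma$. By (4), it follows that $|a|\,|L\mathbf 1_S|\le\gamma s$. Then (10) follows from (9).

Let $\rho_x=\Delta v(x)/v(x)$ and $\rho_z=\Delta s(z)/s(z)$. By (4) and (9),
$$
K\sum_x|\rho_x|+\sum_z|\rho_z|\le(1+\eta)\gamma<\tfrac12 ,
$$
so positivity is preserved.

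Let $\tilde b'$ be the imbalance computed from the third sweep. Failure of the test gives $a\tilde b(S)>\gamma/(32\ell^3)=4\gamma^2$. Hence
$$
K\sum_x\rho_x+\sum_z\rho_z=a\tilde b'(S)\ge4\gamma^2-2\eta\gamma .
$$
Now use $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$, together with $K\ge1$:
$$
\Delta\Psi\ge4\gamma^2-2\eta\gamma-(1+\eta)^2\gamma^2\ge2\gamma^2 . \qquad ∎
$$

For any occupancy measure $\nu$ with source $\mu$, define $E=\nu^{\mathsf T}s+\mu^{\mathsf T}v$. Exact updates would conserve $E$. By (1) and (10),
$$
|\Delta E|=|\nu^{\mathsf T}(\Delta s+L\Delta v)|\le\eta\gamma\,\nu^{\mathsf T}s\le\eta\gamma E . \tag{11}
$$

**Lemma A.3.** *The total number $N$ of updates is at most $2d\lambda/\gamma^2$.*

*Proof.* A *phase* is a period during which $K$ is constant. In each phase we fix a positive occupancy measure $\nu$ with positive source $\mu$. Put $\chi(t)=t-1-\ln t\ge0$ and
$$
D=\sum_z\chi\big(\nu(z)s(z)\big)+K\sum_x\chi\big(\mu(x)v(x)/K\big).
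$$
Within the phase, $D$ differs from $E-\Psi$ by a constant.

Since $t\le2\chi(t)+2$, we have $\nu^{\mathsf T}s\le2D+2d$. If $D\le2d\lambda$, then (8), (11) and Lemma A.2 give
$$
\Delta D\le6\eta\gamma d\lambda-2\gamma^2\le-\gamma^2 .
$$
By induction, a phase that begins with $D=D_0\le2d\lambda$ contains at most $D_0/\gamma^2$ updates.

*The first phase.* Use the uniform policy with $\mu\equiv1/(Hc_{\max})$. Initially
$$
\nu^{\mathsf T}s\le\ell\le d,\qquad \nu s\ge\frac1{2dH\kappa},\qquad \mu v=\frac1{2H\kappa}.
$$
Hence $D_0\le2d\log_2(2dH\kappa)$.

*Later phases.* Suppose a phase with parameter $K$ has just ended. Lemmas A.1 and 2.1 provide $\nu$ with source $K/v$ and $\frac12\le\nu s\le2$. In the next phase use $2\nu$, whose source is $2K/v$. The second sum in $D$ then starts at zero. Each term of the first sum is at most $\chi(4)<2$. Hence $D_0\le2d$.

The final value of $K$ is less than $6d/\varepsilon$, so there are at most $\log_2(6d/\varepsilon)$ later phases. The initial values $D_0$ therefore sum to at most $2d\lambda$. ∎

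There are at most $N+\lambda+1$ iterations, each with at most three sweeps. Since $N\le2^{15}d\ell^6\lambda$, part (i) of the theorem follows.

It remains to control the error accumulated in the stored slack. An entry of $s$ could have been much larger earlier in the run than it is at the end. The near conservation of $E$ limits this ratio to a factor that does not involve $H$.

**Lemma A.4.** *At termination, $\frac12s\le c-Lv\le\frac32s$.*

*Proof.* Let $\nu$ be given by Lemma 2.1 at termination, with source $\mu=K/v$. Let $(v_j,s_j)$ be the iterates after $j$ updates, and set $E_j=\nu^{\mathsf T}s_j+\mu^{\mathsf T}v_j$. Then
$$
E_N\le2d+K\ell\le8d\ell/\varepsilon .
$$
Lemma A.3 gives $\gamma N\le2^8d\ell^3\lambda$, so $\eta\gamma N\le\frac12$. By (11),
$$
E_j\le(1-\eta\gamma)^{-N}E_N\le2E_N\qquad(0\le j\le N).
$$
All terms of $E_j$ are positive, and $1/\nu\le2s$. Therefore
$$
s_j\le E_j/\nu\le\frac{32d\ell}{\varepsilon}\,s .
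$$
At initialization, $s+Lv=c$ exactly. Summing (10) over the updates and using (5),
$$
|s+Lv-c|\le\eta\gamma N\,\frac{32d\ell}\varepsilon\,s\le\frac{2^{13}d^2\ell^4\lambda\,\eta}{\varepsilon}\,s\le\tfrac12s . \qquad ∎
$$

*Proof of (ii).* Lemma A.4 gives $Lv\le c$, so $v\le h^*\le h_\pi$. With the terminal $\nu$ and $\mu$, the identities (1) give
$$
K\sum_x\Big(\frac{h_\pi(x)}{v(x)}-1\Big)=\nu^{\mathsf T}(c-Lv)\le\tfrac32\,\nu^{\mathsf T}s\le3d .
$$
Every summand is nonnegative and $K\ge3d/\varepsilon$. Hence $h_\pi\le(1+\varepsilon)v$.

*Proof of (iii).* By (ii), $c_{\min}/2\le v\le Hc_{\max}$. This gives $c-Lv\le c_{\max}+\beta Hc_{\max}=Hc_{\max}$. By (1) it also gives
$$
\nu(z)\le H\sum_x\frac K{v(x)}\le\frac{12d\ell H}{\varepsilon c_{\min}}.
$$
The lower bound follows from $c-Lv\ge s/2\ge1/(4\nu)$. ∎

### A.2 Proof of Lemma 3.4

The bound is trivial if $B<\tau$. Otherwise the block contains $\lfloor B/\tau\rfloor\ge B/(2\tau)$ disjoint windows of length $\tau$.

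Fix $z$. By S1, the number of windows containing $z$ stochastically dominates a binomial variable with success probability one half. By Hoeffding's inequality, $z$ is visited at least $j_0=\lceil B/(8\tau)\rceil$ times, except with probability $e^{-B/(16\tau)}$.

The next states observed at successive visits to $z$, counted from the start of the block, are independent with law $P(z,\cdot)$. Fix $y$, and let $M_j$ be the frequency of $y$ among the first $j$ of them.

The sequence $\{M_j\}$ is a reverse martingale. By Doob's inequality, the exponential-moment bounds for $M_{j_0}$ also apply to the supremum over $j\ge j_0$. Bernstein's bound then gives
$$
\mathsf P\Big\{\sup_{j\ge j_0}|M_j-P(z,y)|>\eta\max(P(z,y),p)\Big\}\le2e^{-j_0p\eta^2/3}.
$$
A union bound over $z$ and $y$ proves the first assertion. The second follows because transitions of probability zero are almost surely never observed. ∎

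### A.3 Proof of Theorem 3.2

The model is fixed, so S1 and S2 hold for some $\tau$ and $p$. Both $\lambda$ and $J$ are $O(\ln n)$. Hence $m=O(n^{0.7}\ln n)$.

The quantity $B\eta^2$ is of order $n^{0.1}/\ln^2n$. Thus (6) holds with $\delta=n^{-2}$ for all large $n$. Since $\theta_n$ and $\hat Q$ are bounded, Theorem 3.1 gives
$$
n\,\mathsf E\|\theta_n-\hat Q\|^2=O(n\varepsilon^4+n\delta)\to0 .
$$
This proves (i). It now suffices to prove (ii) and (iii) with $\hat Q$ in place of $\theta_n$.

Following [1], let $\mathcal Q(\varsigma)=\min_\phi(I-\beta PS_\phi)^{-1}\varsigma$ be the optimal Q-function for the cost $\varsigma$ in the true model. This map is Lipschitz. The optimality equation for $\hat Q$ can be written
$$
\hat Q=\mathcal Q\big(c+\beta(\hat P-P)\hat h\big). \tag{12}
$$

Each entry of $\hat P-P$ is a martingale with bounded increments, divided by a visit count. The count is at least $n/(8\tau)$, except with exponentially small probability. So $\sqrt n(\hat P-P)$ has bounded fourth moments. By (12), so does $\sqrt n(\hat Q-Q^*)$. In particular, $\hat h\to h^*$ in probability.

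The ergodic theorem and the martingale central limit theorem now give
$$
\sqrt n\,\beta(\hat P-P)\hat h\Rightarrow\Pi^{-1}W .
$$
The state space is finite, so the distribution of the state at the start of the middle block does not matter.

For $\varsigma$ near $c$, every action that is greedy for $\mathcal Q(\varsigma)$ is also greedy for $Q^*$. Therefore
$$
\mathcal Q(\varsigma)-Q^*=\min_{\phi\text{ optimal}}(I-\beta PS_\phi)^{-1}(\varsigma-c).
$$
Together with (12), this proves (ii). Under Q2 the limit is $-A^{-1}W$. The fourth-moment bound gives convergence of second moments, which is (iii). ∎

### A.4 Proof of Proposition 3.3

(i) Fix a deterministic policy $\phi$, with transition matrix $P_\phi$, cost $c_\phi$ and average cost $g_\phi=P_\phi g_\phi$. Choose one state from each recurrent class. Let $\sigma\ge0$ be the hitting time of the chosen set.

From any state, this set is reached within $\ell$ steps with probability at least $p^\ell$. Hence $\mathsf E_x\sigma\le\ell p^{-\ell}$. Define
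$$
f(x)=\mathsf E_x\sum_{k<\sigma}(c_\phi-g_\phi)(X_k).
$$
Then $f-P_\phi f=c_\phi-g_\phi$. Off the chosen set this is first-step analysis. On it, the identity holds because $c_\phi-g_\phi$ has zero expected sum over a return cycle.

It follows that
$$
h_\phi-Hg_\phi=f-(1-\beta)\sum_{k\ge1}\beta^{k-1}P_\phi^kf ,
$$
and so $|h_\phi-Hg_\phi|\le2\ell p^{-\ell}c_{\max}$.

Both $h^*$ and $g^*$ are minima over deterministic stationary policies [21], and $g^*\ge c_{\min}$. Therefore $|h^*/H-g^*|\le\varepsilon g^*$ whenever $H\ge H_0$. Lemma 3.4 and Theorem 2.2(ii), applied at horizon $H_0$, give both stated inequalities.

If $H<H_0$, run stage 1 at horizon $H$ itself. In either case $\lambda=O(\ell\ln(1/p)+\ln(d\kappa/\varepsilon))$, and (7) gives the sample size.

(ii) The probability that some entry of $P$ lies within $4\eta p$ of $p'$ is at most $8d\ell\eta\le\varepsilon$. Exclude this event. Exclude also the failure events of Lemma 3.4, whose total probability is at most $\delta$.

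An entry below $p'$ is then estimated with error at most $2\eta p$, so its estimate is always replaced by zero. An entry above $p'$ is estimated with relative error at most $\eta$. Its estimate is at least $(1-\eta)(p'+4\eta p)>p'$, so it is always retained.

Every sweep is therefore $\eta$-accurate for $P^\flat$, apart from the entries $((x,u),x)$. Algorithm 1 does not use those entries, so Theorem 2.2 applies. ∎
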